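# Certifying all low-rank quantum states with single-qubit measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-qubit measurements on polynomially many copies can certify any pure state of $n$ qubits. For mixed targets, the published worst-case guarantees are exponential in $n$, already at rank two. We prove that every state of rank two can be certified from $\mathrm{poly}(n)$ adaptive single-qubit measurements, and every state of any fixed rank from $n^{O(\log n)}$ of them. The target may have any circuit complexity, and nothing is assumed about the lab state. We also prove that $\mathrm{poly}(n)$ single-qubit measurements suffice to distinguish any two states of fixed rank, and to learn any state in a known subspace of fixed dimension. The proofs use monogamy of correlations to find a constant fraction of the qubits that can be measured without erasing the difference between two states. We give applications to encoded qubits, data hiding, and sensing.

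## 1 Introduction

Many states that an experiment aims to prepare are mixed but have small rank. A pure state becomes a state of rank at most two when one of its qubits is lost or out of reach. Cooling a system with a degenerate ground space produces a mixture of a few ground states. An encoded qubit lives in a two-dimensional subspace of a very large Hilbert space. In each case one would like to compare the lab state $\rho$ with its specification by measuring one qubit at a time.

For pure targets this is now well understood. Huang, Preskill, and Soleimanifar [1] introduced the shadow overlap and used it to certify almost all pure states from polynomially many single-qubit measurements. Gupta, He, and O'Donnell [2] reached all pure states by letting each measurement basis depend on earlier outcomes, and showed that such adaptivity is necessary. Both [1] and [3] ask whether there is a similar theory for low-rank mixed states, even for typical ones.

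The difficulty is that a measurement axis has only two degrees of freedom. For a pure target, two are enough to keep the relevant branches of the wave function coherent until the last qubit. For a target of rank $r$, each measured qubit can leak information about roughly $r^2$ parameters, and the axis cannot protect them all. Small losses may then compound over $n$ qubits. At large rank this really happens: there are orthogonal states that local measurements can distinguish only with exponentially small bias [4]. We therefore ask: *can a state of small rank hide an error from all single-qubit measurements?*

We show that it cannot, up to a polynomial factor at rank two and a quasipolynomial factor at every fixed rank.

## 2 Our main results

Copies are measured separately, one qubit at a time. The next qubit and its basis may depend on earlier outcomes from the same copy. We write $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$ for the fidelity. Throughout, $n\ge2$ and all implied constants are absolute.

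**Theorem 1 (Certification of all low-rank states).** *Let $\sigma$ be any $n$-qubit state of rank $r$, and let $0<\epsilon,\delta\le 1/2$. There are a number*
$$\Lambda\le n^{O(r^4\log(nr))}$$
*and a procedure that makes single-qubit measurements on $O(\Lambda^2\epsilon^{-2}\log(1/\delta))$ copies of an arbitrary state $\rho$. With probability at least $1-\delta$, it outputs* Failed *if $F(\rho,\sigma)<1-\epsilon$, and* Certified *if $\|\rho-\sigma\|_1\le\epsilon/\Lambda$.*

*For $r=2$ one can take $\Lambda\le n^{O(1)}$.*

The cost stays quasipolynomial for ranks as large as $\mathrm{polylog}(n)$.

Theorem 1 comes from a comparison of two norms. For a Hermitian operator $\Delta$, let
$$N(\Delta)=\max_{\mathcal B}\sum_{x\in\mathcal B}|\langle x|\Delta|x\rangle| ,$$
where $\mathcal B$ ranges over the product bases that adaptive single-qubit measurements can realize. Thus $\frac12N(\rho-\sigma)$ is the largest total variation distance between the outcome distributions of $\rho$ and $\sigma$.

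Let $\kappa(n,r)$ be the largest value of $\|\Delta\|_1/N(\Delta)$ over nonzero $n$-qubit $\Delta$ of rank at most $r$. Let $\tau(n,r)$ be the largest value over nonzero $\Delta$ with at most $r$ *negative* eigenvalues. The second class contains $\rho-\sigma$ whenever $\sigma$ has rank $r$, whatever the rank of $\rho$.

**Theorem 2 (Low rank cannot be hidden).**

(a) $\kappa(n,r)\le n^{O(r^4\log 2r)}$.

(b) $\tau(n,r)\le n^{O(r^4\log(nr))}$.

(c) $\tau(n,2)\le n^{O(1)}$.

The three parts are proved in Appendices D, E, and F. By duality they give an analogue of the shadow overlap for every subspace of small dimension. Call an observable $O$ *locally measurable with range $s$* if, for every $\rho$, the value $\mathrm{Tr}(O\rho)$ is the mean of a number in $[-s,s]$ produced by one fixed randomized sequence of adaptive single-qubit measurements.

**Theorem 3 (Observables for an arbitrary subspace).** *Let $P$ be any projector of rank $r$ on $n$ qubits. Put $P^\perp=I-P$, $\tau=\tau(n,r)$, and $\kappa=\kappa(n,2r)$.*

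*(a) Some observable $O$, locally measurable with range $1$, satisfies*
$$P^\perp/\tau\ \preceq\ O\ \preceq\ P^\perp. \tag{1}$$

*(b) For every Hermitian $H=PHP$ with $\|H\|_\infty\le1$, some observable $O_H$, locally measurable with range $\kappa$, satisfies*
$$|\mathrm{Tr}(O_H\rho)-\mathrm{Tr}(H\rho)|\le\kappa\,\mathrm{Tr}(P^\perp\rho)\quad\text{for all states }\rho. \tag{2}$$

The parameter $\tau$ plays the role that the relaxation time plays in [1]. Theorems 1 and 3 are proved in Appendix G.

These results concern the number of measurements. The exponents are large, and we give no efficient algorithm for computing the measurement bases. For $r\ge3$ we do not know whether certification is possible at polynomial cost.

## 3 Certification procedure

The procedure checks that $\rho$ lies almost entirely in the support of $\sigma$, and compares the two states inside that support.

> **Protocol 1: Certifying a state $\sigma$ of rank $r$**
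>
> **Input:** Copies of $\rho$, a description of $\sigma$, and parameters $\epsilon,\delta$.
>
> **Goal:** Certify that $F(\rho,\sigma)\ge1-\epsilon$.
>
> **Procedure:**
> 1. Let $P$ project onto the support of $\sigma$. Choose a Hilbert–Schmidt orthonormal basis $H_1,\dots,H_{r^2}$ of the Hermitian operators on this support.
> 2. Take $O$ and $O_{H_j}$ from Theorem 3. Set $\beta=\epsilon/(8r^2)$ and $\xi=\beta/(\kappa\tau)$.
> 3. Measure each of these observables on $\lceil 32\,\xi^{-2}\ln(2(r^2+1)/\delta)\rceil$ copies. Let $e_0$ and $e_1,\dots,e_{r^2}$ be the respective empirical means.
> 4. Output Certified if $e_0\le3\xi/4$ and $|e_j-\mathrm{Tr}(H_j\sigma)|\le2\beta$ for all $j\ge1$. Otherwise output Failed.

### 3.1 Overview of the analysis

Any single qubit can be measured while losing at most a factor of four in $\|\Delta\|_1$. Repeating this gives only an exponential bound. We instead split the qubits into $O(r^2)$ equal blocks and show that one whole block can be measured with a controlled loss. For fixed $r$, the qubits then run out after $O(\log n)$ rounds.

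To find the block, purify the low-rank state with an $r$-dimensional reference system. Imagine measuring the blocks in turn, each in the way that reveals the most about the reference. The reference is small, so some block $Q$ reveals almost nothing new. Given the imagined outcome $z$ of the earlier blocks, the state $A_z$ of the reference then barely changes, however $Q$ is measured.

This leaves us free to spend the measurement axes in $Q$ on a different purpose. For any two sets of values of $z$, we can measure $Q$ so that the outcome says nothing about which set $z$ belongs to. Both sets then survive the measurement, and their mutual coherence remains visible. The imagined measurement is never performed; it only tells us how to measure $Q$.

For an operator of low rank, averaging over pairs of sets shows that a constant fraction of the trace norm survives. This gives Theorem 2(a).

Certification is harder, because the lab state may be entangled with an environment of any dimension. Suppose no block measurement preserves the difference between the two states. Then each $z$ comes with an isometry from the reference into the environment, and any two large sets contain values of $z$ whose isometries are compatible. A geometric argument upgrades this to compatibility of almost all pairs, which is impossible for orthogonal states. This step costs a factor $\mathrm{poly}(n)$ per round and gives Theorem 2(b).

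At rank two we can avoid that cost. Two degrees of freedom keep *three* sets alive, which is enough to carry the support of the target and one direction outside it through every round. This gives Theorem 2(c).

## 4 Applications

### 4.1 Tomography of encoded qubits

Suppose $\rho$ is supported in a known $r$-dimensional subspace, such as a code space or a degenerate ground space. Then (2) gives unbiased estimators for all logical observables. Estimating the $r^2$ coefficients of $\rho$ to accuracy $\epsilon/r^{3/2}$ determines it to error $\epsilon$ in trace norm. This takes $O(r^5\kappa^2\epsilon^{-2}\log(2r/\delta))$ copies, which is polynomial in $n$ for any fixed number of logical qubits.

No decoding circuit is applied, and the code needs no stabilizer or locality structure. If the support of $\rho$ is in doubt, (1) tests it.

### 4.2 Limits on data hiding

Suppose $n$ parties hold one qubit each, and a bit is encoded in two orthogonal states. By Theorem 2(a), if both states have fixed rank, classical communication lets the parties guess the bit with advantage $1/\mathrm{poly}(n)$. By Theorem 2(b), reducing the advantage to $2^{-\Omega(n)}$ requires *each* of the two states to have rank at least $n^{1/4-o(1)}$.

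### 4.3 Sensing with low-rank probes

Let $\rho_t$ be a differentiable family of states. Suppose $\rho_0$ has rank $r$ and smallest nonzero eigenvalue $\mu$. By positivity, the derivative $\Delta$ at $t=0$ vanishes when compressed to the kernel of $\rho_0$, so it has rank at most $2r$.

In an eigenbasis of $\rho_0$, with eigenvalues $\mu_j$, the quantum Fisher information is
$$J=2\sum_{\mu_j+\mu_k>0}\frac{|\Delta_{jk}|^2}{\mu_j+\mu_k}\le\frac{2\|\Delta\|_1^2}{\mu}.$$
By Cauchy–Schwarz, the basis attaining $N(\Delta)$ has classical Fisher information at least $N(\Delta)^2$. Single-qubit measurements therefore recover a fraction $\mu/(2\kappa(n,2r)^2)$ of $J$. This is a single-parameter step toward the mixed-state question raised in [5].

## 5 Outlook

**Polynomial cost beyond rank two:** Is $\tau(n,r)$ polynomial in $n$ for every fixed $r$? Our proof loses a power of $n$ in each round, and the only source of that loss is Lemma 10. Can it be paid a bounded number of times instead?

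**Measuring in a fixed order:** The protocol of [2] needs no search for a good block. Ours chooses the order of the qubits adaptively. Is that freedom necessary for mixed states?

**Efficient classical control:** The observables in Theorem 3 come from a separation argument. For which targets, and with what query access, can their measurement bases be computed efficiently?

# Appendices

## A Related work

After [1], certification of all pure states was obtained in [2], and a related universal protocol was given independently in [6]. For typical pure states, the tolerance to noise was improved in [3, 7]. Two pure states can always be distinguished optimally by local measurements [8, 9].

With entangled measurements, mixed states can be certified at a cost governed by their dimension or rank [10, 11]. With single-qubit measurements, the maximally mixed state needs exponentially many copies [12], while states that are sparse in a product basis can be learned from polynomially many [13]. Norms such as $N$ were studied in [14, 15], and the general comparisons there lose a factor exponential in the number of parties. We know of no published subexponential bound for certifying every rank-two state with single-qubit measurements.

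Several of our tools are borrowed:

- Lemma 4 is the balancing construction of [8, 16, 2].
- Lemma 6 is the conditioning argument behind information-theoretic de Finetti theorems and quantum Darwinism [17, 18, 19].
- The clustering in Lemma 10 is the region-growing method of [20].
- The telescoping over computational-basis prefixes in Appendix F follows [2].

The new steps are balancing the outcomes of an unperformed measurement, the resulting elimination of whole blocks, and the argument that handles lab states of unbounded rank.

## B Review of adaptive single-qubit measurements

An *adaptive basis* of a set $Q$ of qubits is defined recursively. For $Q=\emptyset$ it is $\{1\}$. Otherwise, choose a qubit, an orthonormal basis $u_0,u_1$ for it, and adaptive bases $\mathcal B_0,\mathcal B_1$ of the remaining qubits. Then take $\{u_b\otimes x: b\in\{0,1\},\ x\in\mathcal B_b\}$. Adaptive bases form a compact set, so the maxima below are attained.

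For a Hermitian $K$ and a vector $x$ on a subset $Q$ of its qubits, put $K_x=\langle x|K|x\rangle$. This is an operator on the other qubits. Neither its rank nor its number of negative eigenvalues exceeds that of $K$. Define
$$N_Q(K)=\max_{\mathcal B}\sum_{x\in\mathcal B}\|K_x\|_1 ,$$
with the maximum over adaptive bases of $Q$. Taking $Q$ to be all the qubits gives $N(K)$. Clearly $N_Q(K)\ge|\mathrm{Tr}K|$. Concatenating measurements shows that, for every adaptive basis of $Q$,
$$N(K)\ge\sum_xN(K_x). \tag{3}$$

If $Q$ is one qubit, expand $K=\frac12\sum_S S\otimes K_S$ over the four Pauli matrices $S$. Each $K_S$ has the form $K_{u_0}\pm K_{u_1}$, so $\|K\|_1\le\sum_S\|K_S\|_1\le4N_Q(K)$. By (3) and induction, an operator on $k$ qubits satisfies
$$N(K)\ge4^{-k}\|K\|_1. \tag{4}$$

**Lemma 4 (Balancing).** *Any three density matrices on $Q$ have the same outcome distribution in some adaptive basis.*

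*Proof.* It suffices to find, for two traceless Hermitian operators $D_1,D_2$, a basis in which both have zero diagonal. Their partial traces onto one qubit are traceless, so they correspond to two vectors in $\mathbb R^3$. Measure that qubit along an axis orthogonal to both. For each outcome $u_b$, both operators $\langle u_b|D_j|u_b\rangle$ are again traceless, and we recurse. When no qubits remain, a traceless scalar is zero. ∎

## C Eliminating blocks of qubits

### C.1 From one block to all qubits

**Lemma 5 (Iteration).** *Let $\mathcal C$ be a class of Hermitian operators on at most $n$ qubits that is closed under $K\mapsto K_x$. Let $0\le\Phi(K)\le\|K\|_1$, let $m\ge2$, and let $0<\alpha\le1$. Suppose that, for every $K\in\mathcal C$ and any $m$ disjoint nonempty blocks of its qubits, some block has an adaptive basis with $\sum_x\Phi(K_x)\ge\alpha\Phi(K)$. Then every $K\in\mathcal C$ on $k\ge1$ qubits satisfies*
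$$N(K)\ge4^{-m}\alpha^{2m\ln k}\,\Phi(K).$$

*Proof.* For $k<m$ use (4). Otherwise take blocks of size $\lfloor k/m\rfloor\ge k/(2m)$. Measuring one leaves $k'$ qubits, where $1\le k'\le ke^{-1/(2m)}$. By (3) and induction,
$$N(K)\ge4^{-m}\alpha^{1+2m\ln k'}\Phi(K)\ge4^{-m}\alpha^{2m\ln k}\Phi(K).\qquad∎$$

### C.2 Decoupling a block from the reference

Let $U$ be a linear map from $\mathbb C^r$ to the Hilbert space of the qubits, with Hilbert–Schmidt norm $\|U\|_2=1$. Probabilities refer to measurements of the state $UU^\dagger$. For an outcome $z$ on some of the qubits, put
$$U_z=\langle z|U,\qquad p(z)=\|U_z\|_2^2,\qquad A_z=U_z^\dagger U_z/p(z).$$
The $r\times r$ density matrix $A_z$ is used only when $p(z)>0$. If $x$ is the outcome of a further measurement on other qubits, then $\mathbb E[A_{z,x}\mid z]=A_z$. Likewise $\mathbb EA_z=U^\dagger U$.

**Lemma 6 (Decoupling).** *Let $Q_0,\dots,Q_m$ be disjoint blocks, with $Q_0$ possibly empty. Let $f$ be a continuous concave function on $r\times r$ density matrices, with $\max f-\min f\le L$.*

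*For each $i=1,\dots,m$ there are an adaptive basis of $Q_0\cup\dots\cup Q_{i-1}$, which begins with the computational basis of $Q_0$, and a function $g_i\ge0$ of its outcome $z$, such that $\sum_i\mathbb Eg_i\le L$ and every adaptive basis of $Q_i$ satisfies*
$$f(A_z)-\mathbb E[f(A_{z,x})\mid z]\le g_i(z). \tag{5}$$

*Proof.* Let $z_1$ be the outcome on $Q_0$. Given $z_i$, define $g_i(z_i)$ as the maximum of the left side of (5), which is nonnegative by concavity. Measure $Q_i$ in a maximizing basis and append the outcome to obtain $z_{i+1}$. After an outcome of probability zero, use any basis. Then $\mathbb Eg_i=\mathbb Ef(A_{z_i})-\mathbb Ef(A_{z_{i+1}})$, and the sum telescopes. ∎

The $r\times r$ density matrices lie in the Euclidean unit ball of $\mathbb R^{r^2}$. By the usual volume bound, for $0<\eta\le1$ they can be partitioned into at most
$$M=(5/\eta)^{r^2}$$
parts of Hilbert–Schmidt diameter at most $\eta$. A *cell* is an event of positive probability of the form "$A_z$ lies in a given part."

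**Lemma 7 (Cells are stable).** *Apply Lemma 6 with $f(A)=-\|A\|_2^2$ and $L=1$, and fix $i$. For a cell $C$ and any adaptive basis of $Q_i$, put*
$$q(x)=\Pr[x\mid C],\qquad A_C=\mathbb E[A_z\mid C],\qquad A_{C,x}=\mathbb E[A_{z,x}\mid C,x].$$
*Then*
$$U_x^\dagger U_x\succeq p(C)\,q(x)A_{C,x}\qquad\text{and}\qquad\sum_xq(x)\|A_{C,x}-A_C\|_2\le e(C),$$
*where $e(C)=\eta+\mathbb E[\sqrt{g_i}\mid C]$. Moreover $\sum_Cp(C)e(C)\le\eta+\sqrt{\mathbb Eg_i}$.*

*Proof.* For the first bound, drop the terms with $z\notin C$ from $U_x^\dagger U_x=\sum_zU_{z,x}^\dagger U_{z,x}$.

For this $f$, inequality (5) reads $\mathbb E[\|A_{z,x}-A_z\|_2^2\mid z]\le g_i(z)$. Also $\|A_z-A_C\|_2\le\eta$ on $C$. The other two bounds follow from the triangle inequality and Jensen's inequality. ∎

## D Operators of low rank

**Proposition 8.** *Let $K$ have rank at most $r$. Among any $m=16r^2$ disjoint blocks, some block $Q$ has $N_Q(K)\ge(40r)^{-3r^2}\|K\|_1$.*

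*Proof.* Scale so that $\|K\|_1=1$. The singular value decomposition gives $K=UV^\dagger$, where $U^\dagger U=V^\dagger V=D$ is an $r\times r$ density matrix. In particular $\mathrm{Tr}D^2\ge1/r$.

Apply Lemma 7 separately to $U$ and $V$, with $Q_0=\emptyset$ and $\eta=1/(8r)$. For $V$, write $B$ in place of $A$, and put primes on the other quantities. Choose $i$ with $\mathbb Eg_i+\mathbb Eg_i'\le2/m$, and let $Q=Q_i$. Then
$$\sqrt{\mathbb Eg_i}+\sqrt{\mathbb Eg_i'}\le2/\sqrt m=1/(2r).$$

Fix a cell $C$ for $U$ and a cell $C'$ for $V$. Each determines a conditional state of $Q$. By Lemma 4, some adaptive basis gives these two states a common distribution $q$. Since $K_x=U_xV_x^\dagger$, Lemma 7 yields
$$\|K_x\|_1^2\ge\|K_x\|_2^2=\mathrm{Tr}(U_x^\dagger U_xV_x^\dagger V_x)\ge p(C)p'(C')\,q(x)^2\,\mathrm{Tr}(A_{C,x}B_{C',x}).$$
Take square roots, use $\sqrt t\ge t$ on $[0,1]$, and sum over $x$. Density matrices have Hilbert–Schmidt norm at most one, so the second bound of Lemma 7 gives
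$$N_Q(K)\ge p(C)p'(C')\big[\mathrm{Tr}(A_CB_{C'})-e(C)-e'(C')\big].$$

Now sum over the at most $M^2$ pairs of cells:
$$M^2N_Q(K)\ge\mathrm{Tr}D^2-2\eta-\frac1{2r}\ge\frac1{4r}.$$
The claim follows from $M=(40r)^{r^2}\ge4r$. ∎

*Proof of Theorem 2(a).* Apply Lemma 5 with $\Phi=\|\cdot\|_1$, $m=16r^2$, and $\alpha=(40r)^{-3r^2}$. ∎

## E Operators with few negative eigenvalues

In this appendix we fix
$$\theta=\frac1{40r},\qquad m=\frac{64r}\theta,\qquad\eta=\frac{\theta^2}{6n},\qquad M=\Big(\frac5\eta\Big)^{r^2},$$
$$p_0=\frac\theta{3M},\qquad\gamma=\Big(\frac{\eta^2}{8r}\Big)^2,\qquad\lambda=\frac{p_0\gamma}8 .$$
Thus $m=2560r^2$ and $\ln(1/\lambda)=O(r^2\log(nr))$.

### E.1 Preliminaries

We use the Powers–Størmer inequality [21]: for positive semidefinite $\rho$ and $\sigma$,
$$\mathrm{Tr}\rho+\mathrm{Tr}\sigma-2\,\mathrm{Tr}(\sqrt\rho\sqrt\sigma)\le\|\rho-\sigma\|_1. \tag{6}$$
It gives the following form of Uhlmann's theorem.

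**Lemma 9.** *Let $U$ and $Y$ be matrices with equally many rows, and with $r$ and $d\ge r$ columns respectively. Some $r\times d$ matrix $T$ with $TT^\dagger=I$ satisfies $\|Y-UT\|_2^2\le\|YY^\dagger-UU^\dagger\|_1$.*

*Proof.* Put $\rho=YY^\dagger$ and $\sigma=UU^\dagger$. The singular value decomposition of $U^\dagger Y$ provides $T$ with $TT^\dagger=I$ and
$$\mathrm{Tr}(Y^\dagger UT)=\|U^\dagger Y\|_1=\|\sqrt\sigma\sqrt\rho\|_1\ge\mathrm{Tr}(\sqrt\rho\sqrt\sigma).$$
Expand $\|Y-UT\|_2^2$ and apply (6). ∎

The next lemma is purely geometric. It says that if a map is almost nonexpanding on *some* pair drawn from any two large sets, then it is almost nonexpanding on average.

**Lemma 10 (From some pairs to most pairs).** *Let $z$ be a random variable with at most $2^n$ values. For each value let $A_z$ be an $r\times r$ density matrix, and let $W_z$ be a matrix of a fixed size with $\|W_z\|_2\le1$. Let $G$ be an event of probability at least $1-\theta$. Suppose that any two subsets $C,C'\subseteq G$, each of probability at least $p_0$, contain $z\in C$ and $z'\in C'$ with*
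$$\|W_z-W_{z'}\|_2\le\|A_z-A_{z'}\|_2+2\eta. \tag{7}$$
*Then independent copies $z,z'$ satisfy*
$$\mathbb E\|W_z-W_{z'}\|_2^2\le\mathbb E\|A_z-A_{z'}\|_2^2+36\theta.$$

*Proof.* **Clustering.** Fix a cell and let $R$ be its intersection with $G$. While $R$ is nonempty, choose a most likely $z_0\in R$ and put
$$R_k=\{z\in R:\|W_z-W_{z_0}\|_2\le3\eta k\}.$$
Take the least $k\ge0$ with $p(R_{k+1})\le(1+\theta)p(R_k)$. Declare $R_k$ a cluster, discard $R_{k+1}\setminus R_k$, and remove $R_{k+1}$ from $R$.

Since $p(R)\le2^np(z_0)$, we have $(1+\theta)^k\le2^n$, and hence $k\le n/\theta$. Measured by $W$, each cluster therefore has diameter at most $6\eta n/\theta=\theta$. Different clusters of the same cell are more than $3\eta$ apart. Over all cells, the discarded points have probability at most $\theta$.

**One cluster dominates each cell.** The clusters of a cell cannot be divided into two groups that both have probability at least $p_0$. Otherwise (7) would give points of different clusters at distance at most $3\eta$. This leaves two cases.

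- Some cluster has probability at least $p_0$. We call it the *core* of the cell. The other clusters together have probability less than $p_0$.
- Every cluster has probability less than $p_0$. Then their total is less than $3p_0$, since otherwise a greedy choice would produce two such groups.

So the probability of lying outside all cores is at most $\theta+\theta+3p_0M=3\theta$.

**Comparing cores.** Apply (7) to two cores, which may coincide. Each has $W$-diameter at most $\theta$ and $A$-diameter at most $\eta$. Hence *all* $z,z'$ in these cores satisfy
$$\|W_z-W_{z'}\|_2\le\|A_z-A_{z'}\|_2+2\theta+4\eta\le\|A_z-A_{z'}\|_2+3\theta.$$
Both distances are at most $2$, so $\|W_z-W_{z'}\|_2^2-\|A_z-A_{z'}\|_2^2\le12\theta$ for such pairs. The remaining pairs have probability at most $6\theta$, and on them this difference is at most $4$. The total is at most $36\theta$. ∎

### E.2 Eliminating one block

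**Proposition 11.** *Let $\Delta$ act on at most $n$ qubits and have at most $r$ negative eigenvalues. Among any disjoint blocks $Q_0,\dots,Q_m$, some block $Q$ has $N_Q(\Delta)\ge\frac\lambda3\|\Delta\|_1$.*

*Proof.* Write $\Delta=\rho-\sigma$ as the difference of its positive and negative parts. If $\sigma=0$, then $N_Q(\Delta)\ge\mathrm{Tr}\Delta=\|\Delta\|_1$. Otherwise scale so that $\mathrm{Tr}\sigma=1$. Then $\|\Delta\|_1=2+\mathrm{Tr}\Delta\le2+N_Q(\Delta)$ for every $Q$, so it suffices to find a block with $N_Q(\Delta)>\lambda$. Suppose instead that
$$N_{Q_i}(\Delta)\le\lambda\qquad(i=0,\dots,m). \tag{8}$$
Factor $\sigma=UU^\dagger$ and $\rho=YY^\dagger$, where $U$ has $r$ columns and $Y$ has at least $r$. The supports are orthogonal, so $U^\dagger Y=0$. All probabilities below refer to $\sigma$.

**Step 1: a block that is decoupled at small scales.** Apply Lemma 6 with $f(A)=\ln\det(A+\gamma I)$ and $L=2r\ln(1/\gamma)$. Choose $i\ge1$ with $\mathbb Eg_i\le L/m$, and let $z$ be the outcome on $Q_0\cup\dots\cup Q_{i-1}$. By Markov's inequality, the event
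$$G=\{z:g_i(z)\le\tfrac1{32}\ln(1/\gamma)\}$$
has probability at least $1-64r/m=1-\theta$.

Fix $z\in G$ and any adaptive basis of $Q_i$, with outcome $x$. The positive definite matrix
$$X=(A_z+\gamma I)^{-1/2}(A_{z,x}+\gamma I)(A_z+\gamma I)^{-1/2}$$
has conditional mean $I$. So (5) says that $\mathbb E[\mathrm{Tr}(X-I-\ln X)\mid z]\le g_i(z)$.

The function $t-1-\ln t$ is nonnegative. Since $\gamma\le e^{-4}$, it exceeds $\frac14\ln(1/\gamma)$ when $t<\sqrt\gamma$. By Markov's inequality, $X\succeq\sqrt\gamma\,I$ with conditional probability at least $7/8$. In that case
$$A_z\preceq\gamma^{-1/2}(A_{z,x}+\gamma I). \tag{9}$$

**Step 2: an isometry for each value of $z$.** For each computational-basis outcome $c$ on $Q_0$, apply Lemma 9 to $U_c$ and $Y_c$ to obtain $T_c$. Since $z$ includes $c$, we may write $T_z=T_c$. By (8) for $Q_0$,
$$\sum_z\|Y_z-U_zT_z\|_2^2=\sum_c\|Y_c-U_cT_c\|_2^2\le\lambda. \tag{10}$$

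Define $W_z=A_zT_z$, so that $\|W_z\|_2=\|A_z\|_2\le1$. Using $\sum_zU_z^\dagger Y_z=U^\dagger Y=0$ and Cauchy–Schwarz,
$$\|\mathbb EW_z\|_2=\Big\|\sum_zU_z^\dagger(U_zT_z-Y_z)\Big\|_2\le\sqrt\lambda.$$
On the other hand, $\mathbb EA_z$ is an $r\times r$ density matrix, so $\|\mathbb EA_z\|_2^2\ge1/r$. Independent copies $z,z'$ therefore satisfy
$$\mathbb E\|W_z-W_{z'}\|_2^2-\mathbb E\|A_z-A_{z'}\|_2^2=2\|\mathbb EA_z\|_2^2-2\|\mathbb EW_z\|_2^2\ge\frac2r-2\lambda\ge\frac1r. \tag{11}$$

**Step 3: any two large sets contain a compatible pair.** Let $C,C'\subseteq G$ each have probability at least $p_0$. By Lemma 4, choose an adaptive basis of $Q_i$ with
$$\Pr[x\mid C]=\Pr[x\mid C']=:q(x).$$
Lemma 9 and (8) for $Q_i$ give matrices $T_x'$ with $T_x'T_x'^\dagger=I$ and $\sum_x\|Y_x-U_xT_x'\|_2^2\le\lambda$.

The outcomes $z$ and $x$ come from fixed orthonormal bases on disjoint sets of qubits. We may therefore expand both this sum and (10) over the pairs $(z,x)$. With $E_{z,x}=T_z-T_x'$, the triangle inequality gives
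$$\mathbb E\,\mathrm{Tr}(E_{z,x}^\dagger A_{z,x}E_{z,x})=\sum_{z,x}\|U_{z,x}E_{z,x}\|_2^2\le4\lambda.$$

Conditioned on $C$, the trace on the left is at most $32\lambda/p_0=4\gamma$ with probability at least $7/8$. So this bound and (9) both hold with conditional probability at least $3/4$. When they do, $A_z^2\preceq A_z$ and $\|E_{z,x}\|_2^2\le4r$ give
$$\|W_z-A_zT_x'\|_2^2\le\mathrm{Tr}(E_{z,x}^\dagger A_zE_{z,x})\le\gamma^{-1/2}(4\gamma+4r\gamma)\le\eta^2. \tag{12}$$

Hence the outcomes $x$ for which some $z\in C$ satisfies (12) have $q$-probability at least $3/4$. The same is true of $C'$, with the same $q$. So a single $x$ works for some $z\in C$ and some $z'\in C'$. For this pair,
$$\|W_z-W_{z'}\|_2\le\|(A_z-A_{z'})T_x'\|_2+2\eta=\|A_z-A_{z'}\|_2+2\eta.$$

This verifies the hypothesis of Lemma 10. That lemma bounds the left side of (11) by $36\theta=0.9/r$, a contradiction. ∎

*Proof of Theorem 2(b).* Apply Lemma 5 with $m+1$ blocks, $\Phi=\|\cdot\|_1$, and $\alpha=\lambda/3$. This gives
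$$\ln\tau(n,r)=O\big(m\ln n\cdot\ln(3/\lambda)\big)=O\big(r^4\log n\log(nr)\big).\qquad∎$$

## F A tighter analysis at rank two

Let $\Phi(\Delta)=\max\{0,\lambda_{\max}(\Delta)\}$. We first show that this quantity survives each round up to a constant factor.

**Proposition 12.** *Let $\Delta$ have at most two negative eigenvalues. Among any $m=10^4$ disjoint nonempty blocks, some block has an adaptive basis with $\sum_x\Phi(\Delta_x)\ge\alpha\Phi(\Delta)$, where $\alpha>0$ is an absolute constant.*

*Proof.* We may assume $\Phi(\Delta)=1$. Let $\varphi$ be a corresponding unit eigenvector. Choose orthonormal $u_1,u_2\perp\varphi$ whose span contains the negative eigenspace. Then, for some $t\ge0$,
$$\Delta\succeq\varphi\varphi^\dagger-t(u_1u_1^\dagger+u_2u_2^\dagger).$$

Let $U$ have columns $u_1,u_2,\varphi$, each divided by $\sqrt3$, so that $U^\dagger U=I/3$. The component of $\langle x|\varphi$ orthogonal to $\langle x|u_1$ and $\langle x|u_2$ has squared norm at least $3\lambda_{\min}(U_x^\dagger U_x)$. Evaluating $\Delta_x$ in that direction gives
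$$\Phi(\Delta_x)\ge3\lambda_{\min}(U_x^\dagger U_x). \tag{13}$$

Apply Lemma 7 with $r=3$, $Q_0=\emptyset$, and $\eta=1/100$. Choose $i$ with $\mathbb Eg_i\le1/m$. Let $\Gamma$ be the maximum of $\sum_x\Phi(\Delta_x)$ over adaptive bases of $Q_i$.

Take any cells $C_1,C_2,C_3$, with probabilities $p_1,p_2,p_3$. Lemma 4 gives a basis in which all three have the same conditional distribution $q$. Adding the three operator bounds from Lemma 7,
$$3U_x^\dagger U_x\succeq p_1p_2p_3\,q(x)\sum_jA_{C_j,x}.$$
The smallest eigenvalue is $1$-Lipschitz, so (13) and Lemma 7 imply
$$\Gamma\ge p_1p_2p_3\Big[\lambda_{\min}\Big(\sum_jA_{C_j}\Big)-\sum_je(C_j)\Big].$$
Sum over ordered triples of cells. With $S=\sum_jA_{C_j}$ for three independent random cells,
$$M^3\Gamma\ge\mathbb E\lambda_{\min}(S)-6/100. \tag{14}$$

It remains to bound $\mathbb E\lambda_{\min}(S)$. Since $\mathrm{Tr}S=3$, the two largest eigenvalues have product at most $9/4$. Hence $\lambda_{\min}(S)\ge\frac49\det S$. Write $A_{C_j}=\sum_kw_{jk}w_{jk}^\dagger$. The Cauchy–Binet formula gives
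$$\det S\ge\sum_{k_1,k_2,k_3}|\det(w_{1k_1},w_{2k_2},w_{3k_3})|^2=\sum_{\pi,\pi'}\mathrm{sgn}(\pi\pi')\prod_j(A_{C_j})_{\pi(j),\pi'(j)},$$
where $\pi,\pi'$ run over permutations of $\{1,2,3\}$. The three matrices are independent with mean $I/3$, so the last expression has mean $6/27$. Thus $\mathbb E\lambda_{\min}(S)\ge8/81$, and (14) yields $\Gamma\ge1/(30M^3)$ with $M=500^9$. ∎

*Proof of Theorem 2(c).* By Lemma 5 and Proposition 12, every operator on at most $n$ qubits with at most two negative eigenvalues satisfies
$$N(\Delta)\ge n^{-O(1)}\Phi(\Delta). \tag{15}$$
We now pass from $\Phi$ to the trace norm, paying a factor $O(n)$ once.

Write $\Delta=\rho-\sigma$ as the difference of its positive and negative parts, and let $\mathcal V$ be the support of $\sigma$. For a string $x\in\{0,1\}^k$ on the first $k$ qubits, let $P_x$ project onto $\langle x|\mathcal V$. Define
$$\Pi_k=\sum_{x\in\{0,1\}^k}|x\rangle\langle x|\otimes P_x\quad(0\le k\le n),\qquad\Pi_{n+1}=I.$$
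These projectors increase with $k$, and $\mathrm{Tr}(\rho\Pi_0)=0$. So some $k\le n$ satisfies
$$\mathrm{Tr}\,\rho(\Pi_{k+1}-\Pi_k)\ge\frac{\mathrm{Tr}\rho}{n+1}.$$

Now $\Pi_{k+1}-\Pi_k=\sum_{x\in\{0,1\}^k}|x\rangle\langle x|\otimes D_x$, where $D_x$ is a projector of rank at most four that is orthogonal to $P_x$. Since $\sigma_xD_x=0$, we have $\Phi(\Delta_x)\ge\frac14\mathrm{Tr}(\rho_xD_x)$. By (3) and (15),
$$N(\Delta)\ge n^{-O(1)}\sum_x\Phi(\Delta_x)\ge n^{-O(1)}\frac{\mathrm{Tr}\rho}{4(n+1)}.$$
Finally, $\|\Delta\|_1=2\,\mathrm{Tr}\rho-\mathrm{Tr}\Delta\le2\,\mathrm{Tr}\rho+N(\Delta)$. ∎

## G Performance guarantees of the certification protocol

Let $\mathcal O$ be the convex hull of the operators $\sum_{x\in\mathcal B}h(x)|x\rangle\langle x|$, where $\mathcal B$ is an adaptive basis of all the qubits and $h(x)\in\{\pm1\}$. Each element of $\mathcal O$ is locally measurable with range one: draw $(\mathcal B,h)$ at random, measure, and report $h(x)$.

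The set $\mathcal O$ is compact, convex, and symmetric, and $N(\Delta)=\max_{O\in\mathcal O}\mathrm{Tr}(O\Delta)$. So $\mathcal O$ is the unit ball of the norm dual to $N$.

*Proof of Theorem 3.* Let $\mathcal T$ be the real vector space of Hermitian $\Delta$ with $P^\perp\Delta P^\perp=0$. Its elements have rank at most $2r$. A Hermitian $X$ is orthogonal to $\mathcal T$ exactly when $X=P^\perp XP^\perp$.

(a) If $P=I$, take $O=0$. Otherwise let $\mathcal K$ be the convex set of Hermitian $\Delta$ for which $P^\perp\Delta P^\perp$ is a density matrix. Such a $\Delta$ is nonnegative on a subspace of codimension $r$, so it has at most $r$ negative eigenvalues. Also $\|\Delta\|_1\ge1$. Hence $N(\Delta)\ge1/\tau$ on $\mathcal K$.

Separating $\mathcal K$ from the open $N$-ball of radius $1/\tau$ gives $O\in\mathcal O$ with $\mathrm{Tr}(O\Delta)\ge1/\tau$ on $\mathcal K$. Since $\mathcal K+\mathcal T=\mathcal K$, this functional must vanish on $\mathcal T$. Therefore $O=P^\perp OP^\perp$.

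Taking $\Delta=vv^\dagger$ for unit vectors with $Pv=0$ gives the lower bound in (1). The upper bound follows from $\|O\|_\infty\le1$.

(b) On $\mathcal T$ we have $|\mathrm{Tr}(H\Delta)|\le\|\Delta\|_1\le\kappa N(\Delta)$. By the Hahn–Banach theorem, some $O_H\in\kappa\mathcal O$ defines the same functional on $\mathcal T$ as $H$ does. Then $O_H-H=P^\perp O_HP^\perp$, and $\|O_H\|_\infty\le\kappa$ gives (2). ∎

*Proof of Theorem 1.* Run Protocol 1 and put $\Lambda=16r^4\kappa\tau$. Theorem 2 gives the stated bounds on $\Lambda$, and the number of copies is $O(\Lambda^2\epsilon^{-2}\log(1/\delta))$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,
$$|e_0-\mathrm{Tr}(O\rho)|\le\xi/4\qquad\text{and}\qquad|e_j-\mathrm{Tr}(O_{H_j}\rho)|\le\beta\quad\text{for all }j\ge1.$$
We condition on this event.

Suppose $\|\rho-\sigma\|_1\le\epsilon/\Lambda$, which is at most $\xi/2$. Theorem 3 gives $\mathrm{Tr}(O\sigma)=0$ and $\mathrm{Tr}(O_{H_j}\sigma)=\mathrm{Tr}(H_j\sigma)$. Hence $e_0\le3\xi/4$ and $|e_j-\mathrm{Tr}(H_j\sigma)|\le\beta+\kappa\xi/2\le2\beta$. The protocol outputs Certified.

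Conversely, suppose the protocol outputs Certified. Then $\mathrm{Tr}(O\rho)\le\xi$, so (1) gives $\mathrm{Tr}(P^\perp\rho)\le\beta/\kappa$. By (2), $|\mathrm{Tr}\,H_j(\rho-\sigma)|\le4\beta$ for all $j$. With $\rho'=P\rho P$, it follows that
$$\|\rho'-\sigma\|_1\le\sqrt r\,\|\rho'-\sigma\|_2\le4\beta r^{3/2}\le\epsilon/2.$$
Since $\sqrt\sigma\rho\sqrt\sigma=\sqrt\sigma\rho'\sqrt\sigma$, inequality (6) gives
$$\sqrt{F(\rho,\sigma)}\ge\mathrm{Tr}(\sqrt{\rho'}\sqrt\sigma)\ge\tfrac12\big(\mathrm{Tr}\rho'+1-\|\rho'-\sigma\|_1\big)\ge1-\epsilon/2.$$
Therefore $F(\rho,\sigma)\ge1-\epsilon$. ∎

## References

[1] H.-Y. Huang, J. Preskill, M. Soleimanifar. Certifying almost all quantum states with few single-qubit measurements. arXiv:2404.07281.

[2] M. Gupta, W. He, R. O'Donnell. Few single-qubit measurements suffice to certify any quantum state. arXiv:2506.11355.

[3] A. Coladangelo, J. Li, J. Slote, E. Wu. The power of two bases: robust and copy-optimal certification of nearly all quantum states with few-qubit measurements. arXiv:2602.11616.

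[4] T. Eggeling, R. F. Werner. Hiding classical data in multipartite quantum states. Phys. Rev. Lett. 89, 2002.

[5] L. Mao, S. Chen, H.-Y. Huang, J. Preskill, S. Zhou. Near-optimal quantum metrology with few-qubit measurements. arXiv:2608.01617.

[6] Y. Li, H. Zhu. Universal and efficient quantum state verification via Schmidt decomposition and mutually unbiased bases. Preprint, 2025.

[7] A. Coladangelo, J. Li, J. Slote. Robust quantum state certification and uncertainty principles for total influence. arXiv:2607.27184.

[8] J. Walgate, A. J. Short, L. Hardy, V. Vedral. Local distinguishability of multipartite orthogonal quantum states. arXiv:quant-ph/0007098.

[9] S. Virmani, M. F. Sacchi, M. B. Plenio, D. Markham. Optimal local discrimination of two multipartite pure states. arXiv:quant-ph/0102073.

[10] C. Bădescu, R. O'Donnell, J. Wright. Quantum state certification. STOC 2019.

[11] J. Seyfried, S. Sen, M. Tomamichel. On the power of adaptivity in testing quantum states in fidelity. arXiv:2609.08733.

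[12] J. Acharya, A. Dharmavarapu, Y. Liu, N. Yu. Near-optimal mixedness testing with Pauli measurements. arXiv:2608.18839.

[13] S. Lee, L. Jiang, K. Sharma. Learning sparse quantum states from single-qubit measurements. arXiv:2609.35648.

[14] W. Matthews, S. Wehner, A. Winter. Distinguishability of quantum states under restricted families of measurements with an application to quantum data hiding. Commun. Math. Phys. 291, 2009.

[15] C. Lancien, A. Winter. Distinguishing multi-partite states by local measurements. Commun. Math. Phys. 323, 2013.

[16] S. Zhou, C.-L. Zou, L. Jiang. Saturating the quantum Cramér–Rao bound using LOCC. Quantum Sci. Technol. 5, 2020.

[17] F. Brandão, A. Harrow. Quantum de Finetti theorems under local measurements with applications. STOC 2013.

[18] F. Brandão, M. Piani, P. Horodecki. Generic emergence of classical features in quantum Darwinism. Nat. Commun. 6, 2015.

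[19] X.-L. Qi, D. Ranard. Emergent classicality in general multipartite states and channels. Quantum 5, 2021.

[20] T. Leighton, S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. J. ACM 46, 1999.

[21] R. T. Powers, E. Størmer. Free states of the canonical anticommutation relations. Commun. Math. Phys. 16, 1970.
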